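# Nonlinear SympFNO: Universal Approximation and Modified Hamiltonians without Channel Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Symplectic Fourier Neural Operator (SympFNO) is symplectic by design, but its energy guarantee covers only linear systems, and the class of nonlinear maps it can approximate has not been identified. We determine this class. On every periodic grid, a smooth embedding of a ball about the origin is a locally uniform limit of SympFNOs if and only if it is symplectic, fixes the zero state, and commutes with translations and the point reflection. The same conditions suffice in Sobolev spaces on the torus, and the single activation $x^2$ is enough. For every nonlinear Hamiltonian on the grid with these symmetries and an equilibrium at zero, and for every time step, we construct networks of depth $L$ that are exponentially close to the flow of a modified Hamiltonian. They keep the energy drift below any prescribed tolerance for $e^{\kappa L}$ steps. For band-limited Hamiltonians, the weights and constants do not depend on the resolution. Counterexamples show that accuracy alone cannot give such a bound, that Jacobians cannot always be approximated, and that our bandwidth is optimal in two dimensions.

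## 1 Introduction

Waves in fluids, optical media and crystal lattices are modeled by Hamiltonian partial differential equations (PDEs) and their discretizations. A neural operator that learns one time step of such a system must be iterated many times, and it should not gain or lose energy in the process.

The SympFNO of Doan et al. (2026) pursues this goal with very few parameters. It alternates real $2\times2$ Fourier multipliers with scalar polynomials shared by all grid points, and it has no hidden channels, biases or positional encoding. Doan et al. prove that every such network is symplectic (their Theorems 1–4). For linear systems they prove more. Every symplectic multiplier on the retained modes is represented (their Theorem 6). Under a CFL-type condition, an accurate linear network is the flow of a modified Hamiltonian, and its energy drift stays small along bounded rollouts (their Theorem 5).

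For nonlinear systems they give no energy bound. Their approximation results (their Theorems 8 and 10) concern targets that are already built from multipliers and pointwise maps. The usual universality arguments for shear networks do not fill this gap, because they use shears along arbitrary directions. A SympFNO cannot address one grid point, or even separate the sine and cosine parts of one mode.

### 1.1 Our Contributions

We extend the theory to nonlinear dynamics without changing the architecture.

- Every symmetric polynomial kick on finitely many modes of the torus that fixes zero is represented exactly (Theorem 1).
- The Hamiltonians generated by Fourier Shears and quadratic Nonlinear Shears are $C^1$-dense among symmetric Hamiltonians with an equilibrium at zero (Theorem 2). This is the main new step.
- Symplecticity, equivariance and a fixed zero state are the only constraints on uniform approximation (Theorem 3).
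- Nonlinear systems admit SympFNOs with a modified Hamiltonian and small energy drift for a number of steps exponential in the depth (Theorem 4). No CFL condition is needed. Where the energy confines the motion, boundedness of the rollout is a conclusion of the theorem.

Theorem 5 shows that three natural strengthenings are false. In particular, the linear drift bound, which holds for every sufficiently accurate network, has no verbatim nonlinear analogue. Theorem 4 therefore asserts the existence of suitable weights.

### 1.2 Related Works

**Symplectic neural operators.** Makara et al. (2026) obtain energy drift $O(\epsilon)$ for $O(\epsilon^{-m})$ steps. They assume a Hamiltonian perturbation expansion of the learned map, an expansion of its logarithm, and a bounded rollout. Zhang et al. (2026) prove universality of SympNO for global autonomous flows of $C^3$ Hamiltonians on $L^2\times L^2$. Their targets need not be equivariant, but their networks use hidden channels and position-dependent coefficients. They leave Hamiltonians with spatial derivatives as an open gap. Theorem 3 covers such equations in the equivariant case, without either device.

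**Shear approximation.** Density of unconstrained symplectic shears is due to Turaev (2003) and Berger and Turaev (2025), and it underlies SympNets (Jin et al., 2020). We follow the established route from a dense Lie algebra to a dense group, including the rescaling isotopy, as in Andersén and Lempert (1992). Generation by quadratic Hamiltonians and one nonlinearity appears in Lloyd and Braunstein (1999). Splitting polynomial Hamiltonians into shears appears in Feng and Wang (1998). The generators in these works need not respect a spatial symmetry.

**Generation under symmetry.** Schuch et al. (2006) treat linear translation- and reflection-invariant lattices. Li et al. (2022) prove $L^p$ universality results using equivariant flows that are not symplectic. Marvian (2022) shows that symmetry can obstruct the universality of local quantum gates, and Theorem 5(b) is a classical relative of his obstruction. Our use of modes as workspace that is returned unchanged is inspired by Ben-Or and Cleve (1992).

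**Backward error analysis.** The exponential estimate in Theorem 4 comes from Benettin and Giorgilli (1994), in the form given by Hairer et al. (2006). Our contribution is to show that SympFNO meets its hypotheses for a dense set of symmetric Hamiltonians.

## 2 Preliminaries

The spatial domain is either a periodic grid $\prod_{i=1}^d\mathbb Z/N_i$ or the torus $\mathbb T^d$. We write $\int$ for the spatial mean and $\Lambda$ for the group of frequencies. A state is a pair $z=(q,p)$ of real fields. **Subscripts on $q$ and $p$ always denote Fourier coefficients**, so $q_{-k}=\bar q_k$. A frequency $k$ is *real* if $k=-k$ in $\Lambda$. Let $\Pi_k$ project onto the modes $\pm k$, and let $Z_S$ be the space of states with spectrum in $S$, with the $L^2$ norm.

We use the symplectic form $\int dq\wedge dp$, for which $\{q_k,p_{-k}\}=1$. On a grid it is a constant multiple of the canonical form. The vector field and flow of $H$ are $X_H$ and $\Phi_H^t$. Define real quadratic forms $\rho_k,J_k$ by
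$$q_k\bar p_k=\rho_k+iJ_k .$$

**Definition 1** (Symmetry). *A function is invariant, and a map is equivariant, if it is so under all transformations $z(x)\mapsto z(\pm x+a)$.*

Translations multiply a monomial in the coefficients by a character, and the reflection conjugates it. Hence the real invariant polynomials are spanned by the real parts of *zero-sum* monomials, those whose indices add to zero.

**Definition 2** (SympFNO; Doan et al., 2026). *A SympFNO of depth $L$ is a composition of $L$ layers of the following kinds.*

- *A Fourier Shear applies $p_k\mapsto p_k+w_1q_k$, then $q_k\mapsto q_k+w_2p_k$, then $p_k\mapsto p_k+w_3q_k$. The real weights depend on $\{k,-k\}$ and vanish outside a finite set of retained modes.*
- *A Nonlinear Shear applies $p\mapsto p+g(q)$ and then $q\mapsto q+h(p)$ pointwise, for polynomials with $g(0)=h(0)=0$.*
- *A Physical Rotation rotates $(q(x),p(x))$ by an angle that is a polynomial in $q(x)^2+p(x)^2$.*

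Each kind includes the identity, so prescribing their order changes the depth by at most a constant factor.

A *multiplier* acts on each $(q_k,p_k)$ by a matrix in $SL_2(\mathbb R)$ depending on $\{k,-k\}$. By Doan et al. (2026, Theorem 6), a multiplier that is the identity outside the retained modes is a product of two Fourier Shears.

## 3 Methodology

We distinguish the modes $E$ on which the target is nonlinear from the modes $F$ retained by the network. There are two settings.

- **(G) Grid.** The domain is a grid, and $E=F=\Lambda$.
- **(B) Band.** The domain is $\mathbb T^d$, with $E=\{|k|_\infty\le K\}$ and $F=\{|k|_\infty\le dK\}$.

**Definition 3** (Admissible Hamiltonian). *A function $H$ on $Z_F$ is admissible if $H=Q+f$. Here $Q$ is an invariant quadratic form on $Z_F$, and $f$ is an invariant $C^2$ function of the modes in $E$ with $f(0)=0$ and $df(0)=0$.*

In (G), and in (B) with $d=1$, this includes every invariant $C^2$ Hamiltonian with an equilibrium at zero, up to an additive constant.

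### 3.1 Triad Blocks

The *kicks* of a potential $V(q)$ are the maps $\Phi_V^t(q,p)=(q,p-t\nabla V(q))$. A *triad* is a potential $\operatorname{Re}(q_aq_bq_c)$ with $a+b+c=0$.

A Nonlinear Shear disturbs all modes, but the disturbance can be cancelled. Given frequencies $k_1,\dots,k_n$, put $A_S=I+\sum_{j\in S}\Pi_{k_j}$. Inclusion–exclusion gives
$$\sum_{S\subset\{1,\dots,n\}}(-1)^{n-|S|}\int(A_Sq)^n=n!\int\prod_{j=1}^n\Pi_{k_j}q. \tag{1}$$
Each term on the left generates a Nonlinear Shear conjugated by a multiplier. The right side involves only the chosen modes. For $n=3$ this produces the kick of a triad.

### 3.2 Generated Hamiltonians

**Definition 4** (Quadratic SympFNO). *The generators on $F$ are the functions $|q_k|^2$ and $|p_k|^2$ for $k\in F$, together with the triads with indices in $F$. A quadratic SympFNO on $F$ is a finite composition of their flows. We write $\mathcal L$ for the real Lie algebra that they generate under the Poisson bracket.*

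Theorem 1 shows that these maps are SympFNOs. They act on $Z_F$ and leave all other modes unchanged, so they are defined on every Sobolev space.

## 4 Theoretical Framework

### 4.1 Symplecticity

We first identify the symplectic maps within reach of the architecture. The starting point is a nonlinear counterpart of the exact representation of multipliers.

**Theorem 1** (Exact representation of kicks).

*(a) Every kick of a triad is a SympFNO. It uses eight Nonlinear Shears with $g(x)=\lambda x^2$ and $h=0$, and at most eighteen Fourier Shears that retain only $\pm a,\pm b,\pm c$. For a triad on the torus, the same weights give the same map of Fourier coefficients on every grid with all $N_i>3\max(|a|_\infty,|b|_\infty,|c|_\infty)$.*

*(b) On the torus, let $V$ be an invariant polynomial in finitely many $q_k$ with $dV(0)=0$. Then every kick of $V$ is exactly a SympFNO.*

*See Appendix A.1 for the proof.*

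The next theorem passes from triads to arbitrary nonseparable and nonlocal interactions.

**Theorem 2** (Density of generated Hamiltonians). *In settings (G) and (B), every admissible $H$ is a limit of elements of $\mathcal L$ in $C^1$ on compact subsets of $Z_F$. See Appendix A.2 for the proof.*

This leads to a converse of the symplecticity theorems of Doan et al.

**Theorem 3** (The closure of SympFNO). *Let $X$ be the phase space of a grid, or $H^\sigma(\mathbb T^d)\times H^{\sigma'}(\mathbb T^d)$ with $\sigma+\sigma'\ge0$. Let $U$ be $X$ or an open ball about $0$. Let $\Phi$ be a $C^3$ diffeomorphism from $U$ onto an open subset of $X$.*

*(a) If $\Phi$ is symplectic and equivariant and $\Phi(0)=0$, then on each compact subset of $U$ it is a uniform limit of quadratic SympFNOs.*

*(b) On a grid, these three conditions are necessary for such approximation by SympFNOs of any kind.*

*See Appendix A.4 for the proof.*

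### 4.2 Effectiveness

We now give the nonlinear modified Hamiltonian and drift bound. At a fixed tolerance, depth $O(\log n)$ controls the energy over $n$ steps.

**Theorem 4** (Nonlinear modified Hamiltonian and energy drift bound). *In setting (G) or (B), let $H$ be admissible and let $\Delta t>0$ be arbitrary. Let $\Omega\subset Z_F$ be a compact set whose exact trajectories exist up to time $\Delta t$. Let $B$ be a closed ball about $0$ containing the $2$-neighborhood of these trajectories.*

*For every $\epsilon\in(0,1]$ there are $\kappa,L_0>0$ such that, for each $L\ge L_0$, some quadratic SympFNO $G$ on $F$ of depth at most $L$ has the following properties.*

(a) Modified Hamiltonian. *There is a real-analytic $\tilde H$ with $\|\tilde H-H\|_{C^1(B)}\le\epsilon$, and*
$$\sup_\Omega\|G-\Phi_{\tilde H}^{\Delta t}\|\le e^{-2\kappa L},\qquad \sup_\Omega\|G-\Phi_H^{\Delta t}\|\le\epsilon .$$

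(b) Bounded energy drift. *Let $z^{(n)}=G^n(z^{(0)})$. If $z^{(0)},\dots,z^{(n-1)}\in\Omega$ and $n\le e^{\kappa L}$, then*
$$|H(z^{(n)})-H(z^{(0)})|\le\epsilon .$$

(c) Confinement. *Suppose $\Omega$ contains the connected component of $z^{(0)}$ in $\{|H-H(z^{(0)})|\le2\epsilon\}$. Then $z^{(n)}\in\Omega$ for all $n\le e^{\kappa L}$.*

(d) Parameters and resolution. *The network repeats one block whose depth is bounded independently of $L$. In (B), the same weights satisfy (a)–(c), with the same constants, on every grid with all $N_i>3dK$.*

*See Appendix A.3 for the proof.*

The last theorem shows where these results stop.

**Theorem 5** (Limits of the guarantees).

(a) Accuracy does not control drift. *On any grid, let $H=\frac12\int(q^2+p^2)$ and $\Delta t=2\pi/m$ with an integer $m\ge3$. For every $\epsilon>0$, some SympFNO is $\epsilon$-close to $\Phi_H^{\Delta t}$ on the ball of radius $3$ and has a finite rollout inside that ball along which $H$ increases by at least $1$.*

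(b) Jacobians need not converge. *On $\mathbb Z/(mn)$ with $m,n\ge3$, the map $\Phi^1_{J_1J_m}$ satisfies the conditions of Theorem 3(a). It is not a $C^1$ limit of SympFNOs on any ball about $0$.*

(c) Extra modes are necessary. *In (B) with $d\ge2$ and $K\ge1$, there is an invariant quartic Hamiltonian on $Z_E$ whose time-one map is not a uniform limit, on the unit ball of $Z_E$, of SympFNOs that retain only modes $|k|_\infty<2K$.*

*See Appendix A.5 for the proof.*

Thus no extra modes are needed for $d=1$, and the bandwidth $dK$ is optimal for $d=2$.

## 5 Benchmark Systems

With a translation-invariant discretization, the five benchmark Hamiltonians of Doan et al. are admissible in (G) up to constants. For the pendulum chain and the sine-Gordon lattice, zero is a nondegenerate minimum, so Theorem 4(c) applies near it. For the Schrödinger lattice, $H\to-\infty$ at infinity, so (c) applies at every energy.

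These benchmarks have a split form, which our results do not require. For example, Theorem 4 also covers Galerkin truncations of the nonlinear shallow-water energy $\frac12\int\big((1+p)|\nabla q|^2+p^2\big)$.

In the continuum, let $\sigma>d/2$. Theorem 3 applies to the sine-Gordon flow on $H^\sigma\times H^{\sigma-1}$. It also applies to the cubic Schrödinger flow on any ball about zero in $H^\sigma\times H^\sigma$ on which solutions exist up to the given time.

## 6 Discussion

The absence of hidden channels costs SympFNO no expressive power beyond what its symmetries dictate, provided error is measured uniformly. Physical Rotations and high polynomial degrees may help training, but approximation does not need them.

The results have limits. The nonlinear horizon is exponentially long, whereas the linear bound holds for all time. The constants $\kappa$ and $L_0$ depend on the data of Theorem 4, including $\epsilon$ and $F$, and we have not estimated them. We do not show that training finds our weights. For $d\ge3$, the optimal bandwidth lies between $2K$ and $dK$ and remains undetermined.

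## A Full Proofs

### A.1 The detailed proof of Theorem 1

Call a potential *realizable* if all its kicks are SympFNOs. Composing kicks adds their potentials, so realizable potentials form a vector space.

**Step 1. At most three nonzero indices.** For $n\ge2$, the kick of $\int q^n$ is the Nonlinear Shear with $g(x)=-tnx^{n-1}$. Conjugating it by the multiplier $(q,p)\mapsto(A_Sq,A_S^{-1}p)$ gives the kick of $\int(A_Sq)^n$. Hence the right side of (1) is realizable.

Suppose $\sum k_j=0$ and at most three $k_j$ are nonzero. The right side of (1) collects the zero-sum monomials $\prod q_{\pm k_j}$. Up to reversing all signs, a sign pattern changes at most one nonzero index. Such a change preserves the sum only when that index is real, and then it leaves the monomial unchanged. So (1) is a positive multiple of $\operatorname{Re}\prod q_{k_j}$.

For $n=3$ we have used eight Nonlinear Shears and, after merging neighbors, nine multipliers. On a grid as in (a), a signed sum of at most three of the indices vanishes exactly when it vanishes in $\mathbb Z^d$. The computation and its constant are therefore unchanged. This proves (a).

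**Step 2. More indices.** On the torus, let $M$ be a zero-sum monomial in $q$ with $n\ge4$ nonzero indices. We induct on $n$. Embed $\mathbb Z^d$ additively in $\mathbb R$. After conjugating $M$ if necessary, an index of largest absolute value is positive.

If a second factor has positive index, let $a$ be the largest index and $b$ that second one. Otherwise let $a,b$ be the two most negative indices. In the first case $c=a+b$ exceeds all indices in absolute value. In the second, $|c|$ exceeds the absolute value of every negative index. It is also smaller than the positive index, because there are at least three negative ones. In both cases $c\ne0$, and neither $c$ nor $-c$ occurs in $M$.

Write $M=q_aq_bR$. By induction $V=\operatorname{Re}(q_cR)$ is realizable. The Hamiltonian $2\operatorname{Re}(q_aq_bp_{-c})$ is twice a triad composed with a multiplier acting on $\pm c$. Its time-one map $T$ and the inverse $T^{-1}$ are thus SympFNOs. The map $T$ adds $q_aq_b$ to $q_c$ and fixes $q_k$ for $k\ne\pm c$. Conjugation by $T$ shows that $V\circ T=V+\operatorname{Re}M$ is realizable, and hence so is $\operatorname{Re}M$. ∎

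### A.2 The detailed proof of Theorem 2

The letters $u,v,w$ stand for either $q$ or $p$. Let $\mathcal M$ be the group of multipliers on $F$. It is generated by the flows of $|q_k|^2$ and $|p_k|^2$, which act on polynomials by finite sums of iterated brackets. So $\mathcal L$ is $\mathcal M$-invariant. Each $J_k$ is fixed by $\mathcal M$.

We use *polarization* as follows. Let $M$ be a monomial in $q$ in which no non-real index occurs together with its negative, and let $R$ be a complex polynomial fixed by $\mathcal M$. An $\mathcal M$-invariant space containing $\operatorname{Re}(RM)$ also contains every function obtained by changing some letters $q$ of $M$ to $p$. To see this, substitute $q_k\mapsto q_k+t_kp_k$ with real $t_k=t_{-k}$ and extract coefficients. The same substitution produces $\rho_k$ and $|p_k|^2$ from $|q_k|^2$.

Define
$$\mathcal S=\{I:\ I\text{ is independent of }(q_0,p_0),\ I\in\mathcal L,\ q_0I\in\mathcal L\}.$$

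**Lemma 1** (The mean mode as workspace). *The space $\mathcal S$ is $\mathcal M$-invariant and closed under brackets and products. For nonzero indices in $F$, it contains $|q_k|^2$, $|p_k|^2$, $\rho_k$, and all $\operatorname{Re}(u_av_bw_c)$ with $a+b+c=0$. Moreover, $\mathcal L$ contains $q_0^ip_0^j\mathcal S$ for all $i,j\ge0$, and $q_0^ip_0^j$ for $i+j\ge2$.*

*Proof.* Invariance is inherited from $\mathcal L$. The identity $\{I,q_0I'\}=q_0\{I,I'\}$ gives closure under brackets.

The triad $q_0^3$ polarizes to $q_0^2p_0$, and $\{q_0^n,q_0^2p_0\}=nq_0^{n+1}$. So $q_0^n\in\mathcal L$ for $n\ge2$. For $I\in\mathcal S$ we have $p_0I\in\mathcal L$ and $\{q_0^{n+1},p_0I\}=(n+1)q_0^nI$. Polarizing in the mean mode gives the last assertion. Next,
$$\{q_0I,p_0I\}=I^2,\qquad\{q_0^2I,p_0I\}=2q_0I^2 .$$
Thus $\mathcal S$ is closed under squares, and hence under products.

Since $q_0|q_k|^2$ is a triad, $|q_k|^2\in\mathcal S$, and then $\rho_k,|p_k|^2\in\mathcal S$. For a triad $C$ with nonzero indices $a,b,c$, the bracket $\{C,q_0\rho_a\}$ is a positive multiple of $q_0C$. So $C\in\mathcal S$. No two of $a,b,c$ sum to zero, so polarization applies. ∎

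An *atom* is a zero-sum monomial $q_{k_1}\cdots q_{k_n}$ with nonzero indices and no proper nonempty zero-sum subfamily of factors.

**Lemma 2** (Atoms). *If $M$ is an atom with indices in $E$, then $\operatorname{Re}M\in\mathcal S$.*

*Proof.* Lemma 1 covers $n\le3$, even for indices in $F$. Let $a$, $b$ and $c=a+b$ lie in $F\setminus0$. On potentials, the bracket with $2\operatorname{Re}(q_aq_bp_{-c})\in\mathcal S$ is the derivation
$$\partial_{a,b}=q_aq_b\frac{\partial}{\partial q_c}+q_{-a}q_{-b}\frac{\partial}{\partial q_{-c}} .$$
If $M=q_aq_bR$ is an atom of length $n\ge4$, then $M'=q_cR$ is an atom of length $n-1\ge3$. In particular $R$ has no factor $q_{-c}$. Suppose $c$ is non-real, or both $a$ and $b$ are real. Then $\partial_{a,b}\operatorname{Re}M'$ is a positive multiple of $\operatorname{Re}M$, so it suffices to treat $M'$. We call this reduction a *merge*.

*Setting (B).* The Steinitz lemma says that vectors of norm at most $K$ with sum zero in a $d$-dimensional normed space can be ordered so that every partial sum has norm at most $dK$ (Grinberg and Sevast'yanov, 1980). Use this order and merge from the left. Each new index lies in $F$ and is nonzero, hence non-real. We end at a triad.

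*Setting (G).* Induct on $n$. If a merge is possible, we are done. Otherwise every $k_i+k_j$ with $i\ne j$ is real, and the $k_i$ are not all real. From $2k_i=-2k_j$ and $n\ge3$, all $2k_i$ equal a single element $t\neq0$ with $2t=0$. Since $nt=0$, the length $n$ is even. All $k_i$ are non-real, and all $k_i\pm k_j$ are real.

Write $q_{k_j}=\alpha_j+i\beta_j$. Each term of $\operatorname{Re}M$ has an even number of $\alpha$'s and an even number of $\beta$'s. Both $\alpha_i\alpha_j$ and $\beta_i\beta_j$ are combinations of $\operatorname{Re}(q_{k_i}q_{\pm k_j})$. So $\operatorname{Re}M$ is a combination of products of $n/2$ such factors. A translation multiplies each factor by the real character of frequency $c=k_i\pm k_j$. Averaging over translations leaves only the products whose frequencies $c$ sum to zero.

Consider one such product. Factors with $c=0$ equal $|q_{k_i}|^2\in\mathcal S$. For the remaining factors, if any, $\prod q_c$ is a product of real-valued atoms of length less than $n$, so it lies in $\mathcal S$. Apply in turn the derivations
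$$\partial_{k_i,\pm k_j}=2\operatorname{Re}(q_{k_i}q_{\pm k_j})\frac{\partial}{\partial q_c}.$$
They annihilate the non-real variables $q_{\pm k_i}$, so they yield a positive multiple of the required product. ∎

For non-real $k$, we have $\{u_{\pm k},J_k\}=\pm u_{\pm k}/(2i)$. Hence, for any monomial $M$,
$$\{\operatorname{Re}M,J_k\}=\tfrac12 n_k(M)\operatorname{Im}M, \tag{2}$$
where $n_k(M)$ is the number of factors with index $k$ minus the number with index $-k$.

**Lemma 3** (Weighted products). *For non-real $k,l\in E$, we have $J_k^2\in\mathcal S$ and $|u_k|^2|v_l|^2J_kJ_l\in\mathcal S$.*

*Proof.* The identity $J_k^2=|q_k|^2|p_k|^2-\rho_k^2$ settles the first claim and the case $l=\pm k$. Otherwise, since $J_{-l}=-J_l$, we may choose the sign of $l$ so that $m=-k-l$ lies in $F\setminus0$. This choice is needed only in (B) with $d=1$, where we give $k$ and $l$ opposite signs.

If $m=k$, direct computation gives
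$$\{\operatorname{Re}(q_k^2q_l),\operatorname{Re}(p_k^2p_l)\}=2(\rho_k\rho_l-J_kJ_l)+\tfrac12(\rho_k^2-J_k^2).$$
So $J_kJ_l\in\mathcal S$. The case $m=l$ is symmetric.

In the remaining cases the pairs $\pm k,\pm l,\pm m$ are distinct. For complex $\xi$,
$$\operatorname{Re}(q_kq_l\xi)\operatorname{Re}(p_kp_l\xi)-\operatorname{Re}(q_kp_l\xi)\operatorname{Re}(p_kq_l\xi)=-|\xi|^2J_kJ_l. \tag{3}$$

Suppose $m$ is real. For $I$ in the span of the $\operatorname{Re}(u_kv_l)$, Lemma 1 gives $q_mI,p_mI\in\mathcal S$. Their bracket is $I^2$. So $\mathcal S$ contains all products of two such $I$, and (3) with $\xi=1$ gives $J_kJ_l\in\mathcal S$.

Suppose $m$ is non-real. Then (3) with $\xi=q_m$ gives $|q_m|^2J_kJ_l\in\mathcal S$, and so $|q_m|^2(J_k-J_l)^2\in\mathcal S$. Let $C=\operatorname{Re}(u_kv_lp_m)\in\mathcal S$. By (2), $C$ commutes with $J_k-J_l$. Also
$$\{|q_m|^2,C\}=\operatorname{Re}(u_kv_lq_m),\qquad\{\operatorname{Re}(u_kv_lq_m),C\}=\tfrac12|u_k|^2|v_l|^2 .$$
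Two brackets with $C$ therefore give $|u_k|^2|v_l|^2(J_k-J_l)^2\in\mathcal S$. Expanding the square finishes the proof. ∎

An *odd factor* is a function $\theta$ of one of two types, each paired with a nonnegative quadratic form $a_\theta\in\mathcal S$.

- $\theta=J_k$ with $k\in E$ non-real. Put $a_\theta=|q_k|^2+|p_k|^2$.
- $\theta=\operatorname{Im}M\not\equiv0$, for an atom $M$ with indices in $E$. Put $a_\theta=\sum|q_l|^2$, summed over the non-real indices $l$ of $M$.

In the second type $M$ has length at least three, so $n_l(M)>0$ for each such $l$. It has at least two factors with non-real index, because its indices sum to zero. Thus in both types $\theta$ and $d\theta$ vanish on the subspace $\{a_\theta=0\}$.

Let $\overline{\mathcal S}$ be the closure of $\mathcal S$ under $C^1$ convergence on compact sets. It is $\mathcal M$-invariant and closed under products. We will not take brackets in $\overline{\mathcal S}$.

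**Lemma 4** (Removing the weights). *The product of any two odd factors lies in $\overline{\mathcal S}$.*

*Proof.* We first show that
$$a_\theta a_{\theta'}\theta\theta'\in\mathcal S. \tag{4}$$
For two factors of the first type this is Lemma 3. Next let $\theta=\operatorname{Im}M$, and let $k\in E$ be non-real. We claim that
$$|u_k|^2a_\theta J_k\operatorname{Im}M\in\mathcal S. \tag{5}$$
If $k$ or $-k$ occurs in $M$, use $\{\operatorname{Re}M,J_k^2\}=n_k(M)J_k\operatorname{Im}M$ and multiply by the weights. Otherwise, for each non-real index $l$ of $M$, Lemmas 2 and 3 give
$$\{\operatorname{Re}M,|u_k|^2|q_l|^2J_kJ_l\}=\tfrac12n_l(M)|u_k|^2|q_l|^2J_k\operatorname{Im}M\in\mathcal S .$$
Normalizing and summing over $l$ proves (5), and hence (4) for mixed types.

Finally let $\theta'=\operatorname{Im}M'$, and let $k$ be a non-real index of $M'$. Bracket $\operatorname{Re}M'$ with (5), taking $u=q$. Since potentials commute, the result is $\frac12n_k(M')|q_k|^2a_\theta\theta\theta'$. Normalizing and summing over $k$ completes (4).

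Now let $a\in\mathcal S$ be a nonnegative quadratic form. Let $f$ be a polynomial with $af\in\overline{\mathcal S}$ such that $f$ and $df$ vanish on $\{a=0\}$. The function $(1-e^{-a/\delta})/a$ is an entire power series in $a$, so $f(1-e^{-a/\delta})\in\overline{\mathcal S}$. On a ball, $|f|\le Ca$ and $|df|+|da|\le C\sqrt a$. Hence $\|fe^{-a/\delta}\|_{C^1}=O(\sqrt\delta)$ there, and $f\in\overline{\mathcal S}$.

Apply this to (4), first with $(a,f)=(a_\theta,a_{\theta'}\theta\theta')$ and then with $(a_{\theta'},\theta\theta')$. ∎

*Proof of Theorem 2.* Take a nonconstant zero-sum monomial in $q$ and $p$ with indices in $E\setminus0$. Remove pairs of factors whose indices sum to zero for as long as possible. Each pair equals $|q_k|^2$, $|p_k|^2$ or $\rho_k\pm iJ_k$. The monomial is therefore a combination, with coefficients in $\mathbb R+\mathcal S$, of terms $RM_0$. Here $R$ is a product of factors $iJ_k$, and $M_0$ is the unpaired remainder.

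We claim that $\operatorname{Re}(RM_0)\in\mathbb R+\overline{\mathcal S}$. By polarization we may assume that $M_0$ involves only $q$, so that it is a product of atoms. Expand each atom into its real and imaginary parts. Every term of $\operatorname{Re}(RM_0)$ then contains an even number of odd factors, and Lemmas 2 and 4 prove the claim. Since elements of $\overline{\mathcal S}$ vanish at $0$, it follows that $\overline{\mathcal S}$ contains every invariant polynomial in the modes $E\setminus0$ that vanishes at $0$.

By the last assertion of Lemma 1, the $C^1$ closure of $\mathcal L$ now contains every invariant polynomial on $Z_E$ with no constant or linear term. To approximate the function $f$ of Definition 3, approximate it in $C^1$ on a ball by a polynomial, average over the symmetry group, and subtract the small affine Taylor part at $0$. Finally, $Q$ is a combination of the $|q_k|^2$, $|p_k|^2$ and $\rho_k$, so $Q\in\mathcal L$. ∎

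### A.3 The detailed proof of Theorem 4

We use backward error analysis for the implicit midpoint rule in the following form (Benettin and Giorgilli, 1994; Hairer et al., 2006, Theorems IX.3.1, IX.7.2, IX.7.5 and IX.7.6).

> Fix a real ball $B$ and a number $M>0$. There are $\tau_0,\gamma,C>0$ with the following property. Let $Y$ be a real Hamiltonian vector field, holomorphic and bounded by $M$ on the complex $1$-neighborhood of $B$, and let $0<\tau\le\tau_0$. Then there is a real-analytic $\tilde H$ with $\|X_{\tilde H}-Y\|\le C\tau$ on the complex $\frac18$-neighborhood of $B$. On $B$, the midpoint step of size $\tau$ for $Y$ differs from $\Phi^\tau_{\tilde H}$ by at most $C\tau e^{-\gamma/\tau}$.

**Step 1. A block for each $P\in\mathcal L$.** We claim that there are an integer $r\ge1$ and a composition $W_s$ of a fixed number of generator flows, with times polynomial in $s$, such that
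$$W_s=\mathrm{id}+s^rX_P+O(s^{r+1}). \tag{6}$$
Such a map and its inverse are polynomial in $(s,z)$. The remainder is therefore uniform on bounded complex sets.

For a generator, use its flow. Inversion and rescaling of $s$ give all real multiples. Suppose $W,W'$ serve $P,P'$ with exponents $r,r'$. Then $W_{s^{r'}}\circ W'_{s^r}$ serves $P+P'$. The polynomial
$$W_s\circ W'_t\circ W_s^{-1}\circ(W'_t)^{-1}-\mathrm{id}$$
is divisible by both $s^r$ and $t^{r'}$. Its coefficient of $s^rt^{r'}$ is the Lie bracket of the two fields, which equals $X_{\{P,P'\}}$ up to sign. Setting $t=s$ proves the claim. By Theorem 1(a), $W_s$ has depth at most some $\ell$ independent of $s$.

**Step 2. Choice of $P$.** Put $\delta=\epsilon/(1+\max_B\|dH\|)$. The field $X_H$ is Lipschitz on $B$. By Gronwall's inequality there is $\eta\in(0,\epsilon/8]$ with the following property. For any $C^2$ Hamiltonian within $2\eta$ of $H$ in $C^1(B)$, trajectories from $\Omega$ stay within $\delta/2$ of the exact ones up to time $\Delta t$.

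By Theorem 2, choose $P\in\mathcal L$ with $\|P-H\|_{C^1(B)}\le\eta$. With $W_s,r,\ell$ from Step 1, set
$$\nu=\lfloor L/\ell\rfloor,\qquad\tau=\Delta t/\nu,\qquad s=\tau^{1/r},\qquad G=(W_s)^\nu .$$
From now on $L$ is large, and all constants are independent of $L$.

**Step 3. The modified Hamiltonian.** By (6), $\mu=\frac12(\mathrm{id}+W_s)$ is $O(\tau)$-close to the identity on bounded complex sets. It therefore has a holomorphic inverse close to the identity on the complex $1$-neighborhood of $B$. There put
$$Y=\tau^{-1}(W_s-\mathrm{id})\circ\mu^{-1}=X_P+O(s).$$
With $A=DW_s\circ\mu^{-1}$, we have $\frac\tau2DY=(A-I)(A+I)^{-1}$. This is a Hamiltonian matrix because $A$ is symplectic. Since its domain is convex, $Y$ is Hamiltonian.

By construction, $W_s(z)=z+\tau Y\big(\frac12(z+W_s(z))\big)$. So $W_s$ is the midpoint step for $Y$, and the quoted theorem gives $\tilde H$. Normalize it by $\tilde H(0)=0$. Then $\|\tilde H-P\|_{C^1(B)}=O(s)$, and hence $\|\tilde H-H\|_{C^1(B)}\le2\eta$.

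Cauchy's estimate bounds the Lipschitz constant of $X_{\tilde H}$ near $B$ independently of $L$. By Step 2, its trajectories from $\Omega$ stay at distance at least $1$ from the boundary of $B$. Summing the $\nu$ local errors with Gronwall's inequality gives
$$\sup_\Omega\|G-\Phi^{\Delta t}_{\tilde H}\|\le C'e^{-\gamma\nu/\Delta t}\le e^{-2\kappa L},\qquad\kappa=\frac{\gamma}{3\ell\,\Delta t}.$$
Together with Step 2, this gives $\|G-\Phi_H^{\Delta t}\|\le\delta$ on $\Omega$ and proves (a).

**Step 4. Energy and confinement.** The flow of $\tilde H$ conserves $\tilde H$, so $|\tilde H\circ G-\tilde H|\le C''e^{-2\kappa L}$ on $\Omega$. Under the hypotheses of (b),
$$|H(z^{(n)})-H(z^{(0)})|\le4\eta+nC''e^{-2\kappa L}\le\frac\epsilon2+C''e^{-\kappa L}\le\epsilon .$$

For (c), suppose that $z^{(0)},\dots,z^{(n)}$ lie in the stated component and that $n\le e^{\kappa L}$. Follow the exact flow from $z^{(n)}$ for time $\Delta t$, and then the straight segment to $z^{(n+1)}$. The energy is constant on the first part. The segment has length at most $\delta$, so the energy changes by at most $\epsilon$ on it. By (b), the whole path lies in $\{|H-H(z^{(0)})|\le2\epsilon\}$. Hence $z^{(n+1)}$ lies in the same component.

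Part (d) follows from $G=(W_s)^\nu$ and Theorem 1(a). ∎

### A.4 The detailed proof of Theorem 3

For (b), every layer is an equivariant symplectic diffeomorphism that fixes $0$. Equivariance and the fixed point pass to limits. Symplecticity passes to the limit by the Eliashberg–Gromov theorem: in finite dimensions, a locally uniform limit of symplectic embeddings has a symplectic derivative wherever it is differentiable (Hofer and Zehnder, 1994, Section 2.2).

For (a), call a continuous map on an open set *reachable* if it is a uniform limit of quadratic SympFNOs on each compact subset. Compositions of reachable maps are reachable: approximate the inner map first, and then approximate the outer map on the compact image of that approximant.

**Step 1. An isotopy.** Put
$$\Psi_t(z)=\int_0^1D\Phi(\xi tz)z\,d\xi ,$$
so that $\Psi_t(z)=\Phi(tz)/t$ for $t>0$ and $\Psi_0=D\Phi(0)$. These maps are equivariant symplectic embeddings that fix $0$, and they are jointly $C^2$ in $(t,z)$.

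The linear map $\Psi_0$ commutes with translations, so it acts on each mode by a matrix $A_k$. Reality gives $A_{-k}=\bar A_k$, the reflection gives $A_{-k}=A_k$, and symplecticity gives $\det A_k=1$. Thus $\Psi_0$ is a multiplier. Replacing $A_k$ by the identity for large $k$ gives uniformly bounded operators that converge strongly to $\Psi_0$. So $\Psi_0$ is reachable.

The field $Y_t=(\partial_t\Psi_t)\circ\Psi_t^{-1}$ is $C^1$ in $(t,z)$, symplectic, equivariant, and zero at $0$. Its domain $\Psi_t(U)$ is diffeomorphic to $U$. By the Poincaré lemma it has a $C^2$ Hamiltonian $h_t$ with $h_t(0)=0$. This Hamiltonian is unique, and hence invariant.

**Step 2. Freezing time.** Let $\mathcal K\subset U$ be compact. The field $Y$ is bounded and Lipschitz on a neighborhood of the compact set $\{(t,\Psi_t(z)):t\in[0,1],\ z\in\mathcal K\}$. Gronwall's inequality gives
$$\Phi^{1/n}_{h_{(n-1)/n}}\circ\dots\circ\Phi^{1/n}_{h_0}\circ\Psi_0\longrightarrow\Phi$$
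uniformly on $\mathcal K$. It remains to show that the flow $\Phi_h^\tau$ of each fixed $h=h_t$ is reachable on its domain.

**Step 3. Reduction to finitely many modes.** Fix a compact set of initial states, and let $\mathcal T$ be the compact union of their trajectories up to time $\tau$. On the torus, let $\Pi^K$ project onto $|k|_\infty\le K$. The Hamiltonian $h\circ\Pi^K$ has vector field $\Pi^K\circ X_h\circ\Pi^K$.

The projections have norm one and converge to the identity uniformly on compact sets. For large $K$, these fields are therefore defined and uniformly Lipschitz on a fixed neighborhood of $\mathcal T$, and they converge to $X_h$ uniformly on $\mathcal T$. By Gronwall's inequality their flows converge uniformly on our initial states. Each acts on $Z_E$ and fixes all other modes. On a grid this reduction is unnecessary.

Finally, multiply $h|_{Z_E}$ by a smooth invariant cutoff that has compact support in its domain and equals $1$ near the relevant trajectories. The result is admissible. Theorem 4(a) approximates its flow on the projection of our initial states to $Z_F$. Both maps fix the modes outside $F$, which completes the proof. ∎

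### A.5 The detailed proof of Theorem 5

**Part (a).** Let $f=\operatorname{Im}(q_0+ip_0)^m$. The rotation $\Phi_H^{\Delta t}$ preserves $f$, so it commutes with the flow of $f$. For small $\delta>0$, the map $\Psi=\Phi_H^{\Delta t}\circ\Phi_f^\delta$ is defined on the ball of radius $4$ and is $\epsilon/2$-close to $\Phi_H^{\Delta t}$ there.

Starting from the constant state $(1,0)$, the flow of $f$ has $p_0=0$ and $\dot q_0=mq_0^{m-1}$. It reaches $q_0=2$ at some time $T$. Take $\delta=T/n$ with $n$ large. Since $\Psi^j=\Phi_H^{j\Delta t}\circ\Phi_f^{j\delta}$, the first $n$ steps stay in the closed ball of radius $2$ and raise $H$ from $\frac12$ to $2$. A sufficiently accurate approximation of $\Psi$ from Theorem 3 has the required properties.

For the remaining parts, let $k,l$ be non-real with $l\ne\pm k$. The invariant Hamiltonian $J_kJ_l$ conserves $J_k$ and $J_l$. Its time-$t$ map multiplies $(q_k,p_k)$ by $e^{-itJ_l/2}$ and $(q_l,p_l)$ by $e^{-itJ_k/2}$, and it fixes all modes other than $\pm k,\pm l$.

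**Part (b).** Every layer preserves the states of period $n$, which are those with frequencies in $m\mathbb Z$. Let $\mathcal V$ be the space of complex states with frequencies congruent to $1$ modulo $m$. Equivalently, these satisfy $v(x+n)=e^{2\pi i/m}v(x)$.

At a state of period $n$, the complexified Jacobian of each layer preserves $\mathcal V$ and has determinant $1$ there. For a Fourier Shear this holds mode by mode. For a pointwise layer, use the coordinates $v(0),\dots,v(n-1)$, in which the Jacobian has $n$ diagonal blocks in $SL_2(\mathbb R)$. By the chain rule, every SympFNO and every $C^1$ limit of SympFNOs has this property.

At such a state $J_1=0$ and $dJ_1=0$. None of $-1,\pm m$ is congruent to $1$ modulo $m$. The Jacobian of $\Phi^1_{J_1J_m}$ on $\mathcal V$ therefore has determinant $e^{-iJ_m}$. Since $n\ge3$, the frequency $m$ is non-real, so this determinant differs from $1$ at arbitrarily small states.

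**Part (c).** Take $k=(K,K,0,\dots,0)$ and $l=(K,-K,0,\dots,0)$. Every layer preserves the continuous states with spectrum in the lattice $\mathbb Zk+\mathbb Zl$. The only points of this lattice with sup norm below $2K$ are $0,\pm k,\pm l$.

The exchange $\varsigma$ of the coordinates $x_1$ and $x_2$ fixes $k$ and sends $l$ to $-l$. On these states it therefore commutes with every Fourier Shear that retains only modes below $2K$. It also commutes with all pointwise layers, and hence with any limit of the networks in question.

However, $\varsigma$ changes the sign of $J_kJ_l$, so it conjugates $\Phi^1_{J_kJ_l}$ to $\Phi^{-1}_{J_kJ_l}$. These two maps differ at every small state in $Z_{\{\pm k,\pm l\}}$ with $J_kJ_l\ne0$. ∎
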